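# WHICH SYMMETRIES MAKE THE SPARSE PROXIMAL MAPPING TRACTABLE

Claude

*Autonomous unpublished manuscript*

**Abstract.** The proximal mapping of the $\ell_0$-norm over a convex set that is invariant under all coordinate permutations reduces to polynomially many convex subproblems. This paper determines what happens when the set is only known to be invariant under a given permutation group, and is accessed through an oracle for convex subproblems. For exact computation, the number of subproblems needed is polynomially related, up to polynomial factors in the dimension $n$, to an explicit quantity determined by the 3-cycles of the group. This also holds for groups of signed permutations. For approximation within a noninteger ratio $\rho>1$, the logarithm of this number is governed by the least number of row-exchangeable tables, with at most $\lfloor\rho\rfloor$ columns each, that partition the coordinates. The two agree up to factors depending only on $\rho$ and an additive $O(\log n)$. Consequently, for every family of permutation groups, the infimum of the ratios attainable with polynomially many subproblems is a positive integer or infinite. The algorithms are deterministic. The oracle lower bounds are unconditional and apply to randomized methods.

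## 1. Introduction.

Minimizing the number of nonzero components over a convex set is hard, both exactly [12] and approximately [1]. Symmetry is one of the few general assumptions known to help. Consider the basic step of proximal methods for $\ell_0$-penalized problems,

$$\min\Big\{V(\mathbf u)\equiv\alpha\|\mathbf u\|_0+\tfrac12\|\mathbf u-\mathbf x\|^2:\ \mathbf u\in B\Big\},\tag{1.1}$$

where $\alpha>0$, $\mathbf x\in\mathbb R^n$, and $B\subseteq\mathbb R^n$ is nonempty, closed and convex. Beck and Hallak [5] showed that a sort and at most $n+1$ convex projections solve (1.1) if $B$ is invariant under all permutations and is either nonnegative or invariant under sign changes. This builds on their study of sparse projections onto symmetric sets [4]. Related works treat projected gradient methods [11], convexification [10], and projections onto sets invariant under reflection groups [9]. The recent work [7] drops permutation invariance and replaces the sparse projection by a two-step surrogate.

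Many models have only part of this symmetry. Assets may be interchangeable within sectors, the rows of a matrix may be interchangeable while its entries are not, and edge weights may be subject only to relabelings of the vertices. This raises the question of which symmetries make (1.1) tractable.

We answer it for every permutation group $G$, measuring complexity as in [5], by the number of convex subproblems over $B$. Let $Q_\rho(G)$ be the number needed to solve (1.1) within a ratio $\rho\ge1$ for all $G$-invariant sets. We prove that

$$\frac{D(G)^{1/2}}{4(n+1)^2}\le Q_1(G)\le D(G)^2,$$

and that for every integer $d\ge1$ and $d<\rho<d+1$,

$$\frac{2^{c_\rho k_d(G)}}{4(n+1)}\le Q_\rho(G)\le (n+1)\,2^{C_\rho k_d(G)}.$$

Here $D(G)=\prod_j(n_j+1)$, where the $n_j$ are the sizes of the classes of coordinates connected by 3-cycles of $G$. The number $k_d(G)$ is the least number of arrays with at most $d$ columns that partition the coordinates and whose even row permutations belong to $G$. The positive constants $c_\rho,C_\rho$ depend only on $\rho$.

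Thus, in this model, exchangeability of single coordinates is the only symmetry that yields efficient exact methods, and exchangeability of short rows is the only permutation symmetry that yields a constant ratio. Moreover, the approximation threshold of any family of permutation groups belongs to $\{1,2,3,\dots\}\cup\{\infty\}$. For example, if polynomially many subproblems suffice for ratio $1.99$, then they suffice for every fixed ratio above $1$.

The algorithms extend the sorting arguments of [4, 5]. The lower bounds plant a hidden solution, as is common for set functions [16], and use Helly's theorem, whose role in oracle complexity is familiar from [3]. The group theory uses an argument of Bochert [6] and a theorem of Pyber [13]. The main technical step is Theorem 4.6, which describes the groups whose pointwise stabilizers have few orbits. It is in the spirit of work on groups with few orbits on subsets [2] and on cellular structures [14].

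**Paper layout.** Section 2 defines the group invariants and the oracle model. Section 3 gives the algorithms, and Section 4 the lower bounds. Section 5 combines them into the classification, presents examples, and adds an NP-hardness result for sets with efficient separation. Theorem 4.6 is proved in the appendix.

**Notation.** Throughout, $n\ge2$, $[n]=\{1,\dots,n\}$, $\|\cdot\|$ is the Euclidean norm, and logarithms are to base 2. Vectors are written in boldface. The support of $\mathbf u$ is $I_1(\mathbf u)$, and $\|\mathbf u\|_0=|I_1(\mathbf u)|$. For $T\subseteq[n]$, $\mathbf e_T$ is the indicator vector of $T$, $\mathbf e=\mathbf e_{[n]}$, and $\mathbb R^T=\{\mathbf u\in\mathbb R^n:I_1(\mathbf u)\subseteq T\}$. The symmetric group on $[n]$ is $\Sigma_n$, and $\mathrm{Alt}(\Omega)$ is the group of even permutations of $\Omega$. The support of a permutation is the set of points it moves.

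## 2. Mathematical Preliminaries.

### 2.1. Groups and Symmetric Sets.

A permutation $g$ acts on vectors by $(g\mathbf u)_{g(i)}=u_i$. A *signed permutation* is a permutation followed by sign changes of some components. Ignoring the signs in a group $\Gamma$ of signed permutations gives its *underlying group* $G\le\Sigma_n$. A set $B$ is *$\Gamma$-symmetric* if $\gamma B=B$ for all $\gamma\in\Gamma$.

For $F\subseteq[n]$, the subgroup of $G$ fixing every index of $F$ is denoted by $G_{(F)}$, and $G_i=G_{(\{i\})}$. The set $F$ is a *base* if $G_{(F)}$ is trivial.

**Definition 2.1** (exchange classes). *Join two indices if some 3-cycle of $G$ moves both. The connected components $\Omega_1,\dots,\Omega_k$ of the resulting graph on $[n]$ are the **exchange classes** of $G$, and*
$$D(G)=\prod_{j=1}^k(|\Omega_j|+1).$$

Each class has one element or at least three, and $G$ permutes the classes.

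**Definition 2.2** (tables). *A **table** of $G$ is an $m\times d$ array $(i_{ab})$ of distinct indices such that, for every even $\pi\in\Sigma_m$, the permutation that maps each $i_{ab}$ to $i_{\pi(a)b}$ and fixes all other indices belongs to $G$. Its **width** is $d$. The least number of tables of width at most $d$ that partition $[n]$ is denoted by $k_d(G)$.*

A single index is a table, so $k_d(G)\le n$. Reordering or deleting rows of a table gives a table.

### 2.2. The Oracle Model.

A minimizer of (1.1) is a *sparse prox vector*. More generally, $\mathbf u\in B$ is a *$\rho$-prox vector* if $V(\mathbf u)\le\rho\min_BV$.

A *query* is a proper closed strongly convex function $\varphi:\mathbb R^n\to(-\infty,\infty]$. The oracle returns the unique minimizer of $\varphi$ over $B$, or reports that $\varphi\equiv\infty$ on $B$. The lower bounds allow all such queries. The algorithms only ask for the projections used in [5],

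$$\mathbf y(T)=\operatorname{argmin}\{\|\mathbf u-\mathbf x\|:\mathbf u\in B\cap\mathbb R^T\},$$

and they skip $T$ when $B\cap\mathbb R^T=\emptyset$.

**Definition 2.3** (query complexity). *For a group $\Gamma$ of signed permutations and $\rho\ge1$, $Q_\rho(\Gamma)$ is the least positive integer $Q$ for which some randomized algorithm has the following property. For every $\mathbf x$, $\alpha$ and nonempty closed convex $\Gamma$-symmetric set $B$, it makes at most $Q$ queries and returns a $\rho$-prox vector with probability at least $2/3$.*

The algorithm knows $\Gamma$, $\mathbf x$ and $\alpha$, and learns about $B$ only through queries.

### 2.3. Review of Results on Permutation Groups.

The first two facts below are standard; see [8].

**Lemma 2.4.**

*(a) If the supports of a family of 3-cycles form a connected hypergraph on $\Omega$, then the family generates $\mathrm{Alt}(\Omega)$. In particular, every exchange class is a table of width one.*

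*(b) Let $X$ be the alternating or symmetric group of degree $m\ge7$. Every nontrivial normal subgroup of $X$ contains the alternating group, which is its own commutator subgroup. Every subgroup of index $m$ in $X$ is the stabilizer of a point.*

*(c) Suppose that the supports of $g$ and $h$ intersect in a set $R$, and $gR\cap R=hR\cap R=\emptyset$. Then $ghg^{-1}h^{-1}$ is the product of the disjoint 3-cycles $(i,\ g(i),\ h(i))$, $i\in R$.*

*Proof of (c).* The sets $g^{\pm1}R$ are fixed pointwise by $h$, and the sets $h^{\pm1}R$ by $g$. Substitution shows that the commutator maps $i\mapsto g(i)\mapsto h(i)\mapsto i$ for $i\in R$, and fixes every point outside $R\cup gR\cup hR$. □

**Theorem 2.5** (Pyber [13]). *There is an absolute constant $c_0$ such that every 2-transitive group of degree $m$ that does not contain the alternating group has order at most $2^{c_0\log^3m}$.*

Such a group has a base of size at most $c_0\log^3m$, since fixing a point that is still moved at least halves the order.

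## 3. Sparse Prox Vectors.

### 3.1. Aligned Tables.

Given a table, let $\mathbf u_{[i]}$ denote the subvector of $\mathbf u$ indexed by its $i$th row.

**Definition 3.1** (aligned tables). *A table of width one is **$0$-aligned** if $\mathbf x_{[1]}\ge\dots\ge\mathbf x_{[m]}$. For $0<\eta\le\frac12$, a table of any width is **$\eta$-aligned** if $\|\mathbf x_{[1]}\|\ge\dots\ge\|\mathbf x_{[m]}\|$ and there is a unit vector $\boldsymbol\theta$ with*
$$\big\|\mathbf x_{[i]}-\|\mathbf x_{[i]}\|\boldsymbol\theta\big\|\le\eta\|\mathbf x_{[i]}\|\quad\text{for all }i.$$

The next lemma moves the nonzero rows of a vector to the two ends of each table. For $G=\Sigma_n$ and $\eta=0$, this form of the support appears in [4].

**Lemma 3.2.** *Suppose that $[n]$ is partitioned into $\eta$-aligned tables of $G$, where $0\le\eta\le\frac12$. For every $\mathbf u\in\mathbb R^n$ there is $g\in G$, permuting rows within the tables, such that the zero rows of $g\mathbf u$ are consecutive in each table and*
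$$\|g\mathbf u-\mathbf x\|^2\le(1+18\eta)\|\mathbf u-\mathbf x\|^2.$$

*Proof.* It suffices to treat one table. Suppose that $z$ of its $m$ rows are zero in $\mathbf u$. If $z\le1$ there is nothing to do. Otherwise every rearrangement of the rows of $\mathbf u$ is realized by an even permutation, because two zero rows can be exchanged without effect.

Put $\xi_i=\|\mathbf x_{[i]}\|$ if $\eta>0$, and put $\xi_i=\mathbf x_{[i]}$, $\boldsymbol\theta=1$ if $\eta=0$. Call a nonzero row $j$ *positive* if $\langle\mathbf u_{[j]},\boldsymbol\theta\rangle\ge0$, and *negative* otherwise. For $0\le h\le m-z$ let $W_h=\{h+1,\dots,h+z\}$. The number of nonzero rows in $W_h$ equals the number of zero rows outside $W_h$.

Let $f(h)$ be the number of zero rows before $W_h$ minus the number of positive rows in $W_h$. Then $f(0)\le0\le f(m-z)$ and $f(h+1)\le f(h)+1$, so $f(h)=0$ for some $h$. Match the positive rows in $W_h$ with the zero rows before it, and the negative rows in $W_h$ with the zero rows after it. After the matched rows are exchanged, the zero rows are exactly $W_h$.

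Consider a nonzero row $j$ matched with a zero row $i$. By construction, $(\xi_j-\xi_i)\langle\mathbf u_{[j]},\boldsymbol\theta\rangle\le0$. Hence the exchange increases the squared distance to $\mathbf x$ by
$$2\langle\mathbf u_{[j]},\mathbf x_{[j]}-\mathbf x_{[i]}\rangle\le2\eta\|\mathbf u_{[j]}\|\big(\|\mathbf x_{[i]}\|+\|\mathbf x_{[j]}\|\big).\tag{3.1}$$
This settles the case $\eta=0$.

For $\eta>0$, let $E=\|\mathbf u_{[j]}-\mathbf x_{[j]}\|^2+\|\mathbf x_{[i]}\|^2$ be the contribution of the two rows to $\|\mathbf u-\mathbf x\|^2$. If $j$ is positive, then $\|\mathbf x_{[j]}\|\le\|\mathbf x_{[i]}\|\le\sqrt E$. If $j$ is negative, then
$$\sqrt E\ge\langle\mathbf x_{[j]}-\mathbf u_{[j]},\boldsymbol\theta\rangle\ge(1-\eta)\|\mathbf x_{[j]}\|.$$
In both cases $\|\mathbf x_{[j]}\|\le2\sqrt E$ and $\|\mathbf u_{[j]}\|\le3\sqrt E$, so (3.1) is at most $18\eta E$. The matched pairs are disjoint, and summing over them completes the proof. □

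### 3.2. Computing Sparse Prox Vectors.

**Algorithm 1** Exact computation

**Input:** $\mathbf x$, $\alpha$, and a partition of $[n]$ into tables of width one.

1. Sort each table so that it is $0$-aligned.
2. For every choice of a possibly empty interval of rows in each table, let $T$ be the complement of the chosen intervals and compute $\mathbf y(T)$.
3. Return a computed vector with the least value of $V$.

**Theorem 3.3.** *If $\Gamma$ is a group of signed permutations with underlying group $G$, then $Q_1(\Gamma)\le D(G)^2$.*

*Proof.* First let $\Gamma=G$, and run Algorithm 1 on the exchange classes. By Lemma 3.2 with $\eta=0$, some sparse prox vector $\mathbf u$ has one of the enumerated sets $T$ as its support. Then $\|\mathbf y(T)\|_0\le\|\mathbf u\|_0$ and $\|\mathbf y(T)-\mathbf x\|\le\|\mathbf u-\mathbf x\|$, so the output is optimal. A class of size $m$ has $1+\binom{m+1}2\le(m+1)^2$ intervals.

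For general $\Gamma$, consider a class of size $m\ge3$, labeled $1,\dots,m$. For each $j\ge1$ with $2j+1\le m$, choose $\gamma_j\in\Gamma$ whose underlying permutation is $(1,\ 2j,\ 2j+1)$. Since $\gamma_j^3$ is diagonal, $\gamma_j^6$ is the identity. Replacing $\gamma_j$ by $\gamma_j^4$, we may assume that it has order three and leaves all other coordinates unchanged. After suitable sign changes of coordinates $2j$ and $2j+1$, it is an ordinary 3-cycle.

Such changes of variables preserve the form of (1.1). By Lemma 2.4(a), the class becomes one table if $m$ is odd, and one table and a single index if $m$ is even. In the latter case there are $2\big(1+\binom m2\big)\le(m+1)^2$ choices of intervals. The first paragraph now applies. □

### 3.3. Approximating Sparse Prox Vectors.

Wider tables can be aligned by grouping their rows according to direction. Rounding the interval lengths then makes the number of candidates per table independent of its size.

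**Algorithm 2** Approximate computation

**Input:** $\mathbf x$, $\alpha$, a partition of $[n]$ into $k$ tables of width at most $d$, and $\rho>d$.

1. Set $\varepsilon=\min\{1,\rho/d-1\}$ and $\eta=\varepsilon/18$.
2. Split each table into at most $(3/\eta)^d$ tables by assigning each direction $\mathbf x_{[i]}/\|\mathbf x_{[i]}\|$ to a nearest point of an $\eta$-net of the unit sphere. Assign rows with $\mathbf x_{[i]}=\mathbf 0$ arbitrarily. Sort the resulting $k'$ tables so that they are $\eta$-aligned.
3. For every $s\in\{0,\dots,n\}$ and every $\mathbf b\in\mathbb Z_+^{2k'}$ with $\sum_jb_j\le2k'(1+1/\varepsilon)$, set $\Delta=\varepsilon s/(2k')$. Let $T$ consist of the first $\lfloor\Delta b_{2j-1}\rfloor$ and the last $\lfloor\Delta b_{2j}\rfloor$ rows of table $j$, for all $j$, with counts capped at the number of rows. Compute $\mathbf y(T)$.
4. Return a computed vector with the least value of $V$.

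**Theorem 3.4.** *Let $d\ge1$ be an integer and $\rho>d$. There is a constant $C$, depending only on $d$ and $\rho$, such that $Q_\rho(G)\le(n+1)2^{Ck_d(G)}$ for every $G\le\Sigma_n$.*

*Proof.* Run Algorithm 2 with $k=k_d(G)$. The number of vectors $\mathbf b$ is at most $(e(2+1/\varepsilon))^{2k'}$, and $k'\le(3/\eta)^dk$. This gives the bound on the number of queries.

Let $\mathbf u$ be a sparse prox vector with $s$ nonzero rows, so that $s\le\|\mathbf u\|_0$. If $s=0$, then $\mathbf u=\mathbf y(\emptyset)$. Otherwise take $g$ from Lemma 3.2. In table $j$, the nonzero rows of $g\mathbf u$ are the first $s_{2j-1}$ and the last $s_{2j}$, where $\sum_js_j=s$.

The vector with $b_j=\lceil s_j/\Delta\rceil$ is enumerated in step 3. Its set $T$ contains $I_1(g\mathbf u)$ and has at most $s+2k'\Delta=(1+\varepsilon)s$ rows. Since $g\mathbf u\in B$,
$$\|\mathbf y(T)\|_0\le d(1+\varepsilon)\|\mathbf u\|_0,\qquad\|\mathbf y(T)-\mathbf x\|^2\le(1+\varepsilon)\|\mathbf u-\mathbf x\|^2.$$
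Both factors are at most $\rho$. □

## 4. Lower Bounds.

For the group $\Gamma$ and the ratio $\rho$ under discussion, we write
$$\ell=\log\big(4(n+1)Q_\rho(\Gamma)\big)\ge1.\tag{4.1}$$

### 4.1. Hiding an Orbit in a Convex Set.

**Lemma 4.1** (hiding lemma). *Fix $\mathbf x$ and $\alpha$, and let $\mathcal P\subseteq\mathbb R^n$ be a finite nonempty set on which $V\le v$. For $S\subseteq\mathcal P$ put*
$$Y_S=\operatorname{conv}\{\gamma\mathbf p:\gamma\in\Gamma,\ \mathbf p\in\mathcal P\setminus S\}.$$
*Suppose that every $\mathbf u$ with $V(\mathbf u)\le\rho v$ lies outside $Y_S$ for some $S$ with $|S|\le q|\mathcal P|$. Then $q>2^{-\ell}$.*

*Proof.* Call $S$ *small* if $|S|\le q|\mathcal P|$. Let $B_0$ be the possibly empty intersection of the sets $Y_S$ over all small $S$, and let
$$B_{\mathbf p}=\operatorname{conv}(B_0\cup\Gamma\mathbf p),\qquad\mathbf p\in\mathcal P.$$
Each $B_{\mathbf p}$ is a nonempty $\Gamma$-symmetric polytope, and
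$$B_0\subseteq B_{\mathbf p}\subseteq Y_S\quad\text{whenever $S$ is small and }\mathbf p\notin S.\tag{4.2}$$

Consider a query $\varphi$, and let $\mu\in(-\infty,\infty]$ be its infimum over $B_0$. The convex set $\{\varphi<\mu\}$ does not meet $B_0$. By Helly's theorem, it does not meet the intersection of some $n+1$ or fewer sets $Y_S$ with $S$ small. If $\mathbf p$ belongs to none of these sets $S$, then by (4.2) the infimum of $\varphi$ over $B_{\mathbf p}$ is also $\mu$. Minimizers are unique, so the answers for $B_{\mathbf p}$ and $B_0$ agree.

Now take a deterministic algorithm making at most $Q=Q_\rho(\Gamma)$ queries, and answer them according to $B_0$. For all but a fraction $(n+1)Qq$ of the points $\mathbf p$, its run on $B_{\mathbf p}$ is this same run, with the same output $\mathbf u$. If $V(\mathbf u)>\rho v$, this output is wrong for every $\mathbf p$. Otherwise $\mathbf u\notin Y_S$ for some small $S$, and by (4.2) it is infeasible for every $\mathbf p\notin S$.

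The success probability for a uniformly random $\mathbf p$ is therefore at most $((n+1)Q+1)q\le2^{\ell-1}q$. By averaging, the same bound holds for randomized algorithms. Hence $2^{\ell-1}q\ge2/3$. □

### 4.2. Exact Computation.

The treatment of the singleton classes in the following lemma is Bochert's argument [6].

**Lemma 4.2.** *Let $G\le\Sigma_n$ have $k$ exchange classes. There are a set $F\subseteq[n]$ and pairwise disjoint nonempty $G_{(F)}$-invariant sets $A_1,\dots,A_t\subseteq[n]\setminus F$ such that $t\ge k/2$ and $\prod_j(|A_j|+1)\ge D(G)^{1/2}$.*

*Proof.* Let $Z$ be the union of the singleton classes, and let $F_1$ contain one index from each other class. The group $G_{(F_1)}$ preserves $Z$ and each of the other classes. Let $X$ be the group it induces on $Z$.

The group $X$ contains no 3-cycle. Indeed, if $h\in G_{(F_1)}$ induced one, then $h^2$ would induce a 3-cycle on $Z$ and an even permutation on each other class. By Lemma 2.4(a) these even permutations can be canceled within $G$. This would leave a 3-cycle of $G$ supported in $Z$.

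Let $F_2\subseteq Z$ be an inclusion-minimal base of $X$. We claim that $Z\setminus F_2$ is also a base. Otherwise some nonidentity $g\in X$ is supported in $F_2$. Choose $i$ in its support. By minimality, some nonidentity $h\in X$ fixes $F_2\setminus\{i\}$ pointwise, and $h$ must move $i$. The two supports intersect in $\{i\}$, so Lemma 2.4(c) gives a 3-cycle in $X$, a contradiction.

Replacing $F_2$ by its complement if necessary, we obtain a base with $|F_2|\le|Z|/2$. Let $F=F_1\cup F_2$, and let the $A_j$ be the nonempty sets $\Omega\setminus F$, where $\Omega$ ranges over the exchange classes. At least half of the singleton classes contribute a factor $2$ to the product. Each class of size $m\ge3$ contributes $m\ge\sqrt{m+1}$. Both inequalities follow. □

**Theorem 4.3.** *If $\Gamma$ is a group of signed permutations with underlying group $G$, then $Q_1(\Gamma)\ge D(G)^{1/2}/(4(n+1)^2)$.*

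*Proof.* Take $F$ and the sets $A_j$ from Lemma 4.2. Among the integer vectors $\mathbf b$ with $0\le b_j\le|A_j|$, at least $D(G)^{1/2}/(n+1)$ have a common sum $s$. For each of these choose $T_{\mathbf b}\subseteq\bigcup_jA_j$ with $|T_{\mathbf b}\cap A_j|=b_j$ for all $j$.

Let $\mathbf a$ have the entries $1,\dots,|F|$ on $F$ and zeros elsewhere. Put $\mathbf z=\mathbf a+\mathbf e$, and let $\mathcal P$ consist of the points $\mathbf p_{\mathbf b}=\mathbf a+\mathbf e_{F\cup T_{\mathbf b}}$. They have a common support size $\sigma=|F|+s$ and a common value $r=\|\mathbf p_{\mathbf b}\|^2=\langle\mathbf z,\mathbf p_{\mathbf b}\rangle$. Set $\alpha=r+1$ and $\mathbf x=\alpha(n+1)\mathbf z$. Then $V$ has a constant value $v$ on $\mathcal P$, and for every $\mathbf u$,
$$V(\mathbf u)-v>\alpha\big(\|\mathbf u\|_0-\sigma-1\big)+\alpha(n+1)\big(r-\langle\mathbf z,\mathbf u\rangle\big).\tag{4.3}$$

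Let $\gamma\in\Gamma$ have underlying permutation $g$, and let $U\subseteq[n]$. We have $\langle\mathbf a,g\mathbf a\rangle\le\|\mathbf a\|^2$, with equality only for $g\in G_{(F)}$, and $\langle\mathbf a,g\mathbf e_{F\cup T_{\mathbf b}}\rangle\le\langle\mathbf a,\mathbf e\rangle$. Consequently,
$$\sum_{i\in U}z_i(\gamma\mathbf p_{\mathbf b})_i\le\langle\mathbf z,g\mathbf p_{\mathbf b}\rangle\le r.\tag{4.4}$$
The left side is an integer. It equals $r$ only if $g\in G_{(F)}$ and $g(F\cup T_{\mathbf b})\subseteq U$.

Suppose that $V(\mathbf u)\le v$, and let $U=I_1(\mathbf u)$.

- If $|U|>\sigma$, then (4.3) gives $\langle\mathbf z,\mathbf u\rangle>r$. By (4.4), $\mathbf u\notin Y_\emptyset$.
- If $|U|\le\sigma$, the left side of (4.4) can equal $r$ only when $b_j=|U\cap A_j|$ for all $j$. Let $S$ consist of the corresponding point of $\mathcal P$, if there is one. Then $\mathbf u\in Y_S$ would give $\langle\mathbf z,\mathbf u\rangle\le r-1$, contradicting (4.3).

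Lemma 4.1 therefore applies with $q=1/|\mathcal P|$, and gives $4(n+1)Q_1(\Gamma)>|\mathcal P|$. □

### 4.3. Approximation.

In this subsection $\Gamma=G\le\Sigma_n$.

**Lemma 4.4.** *Let $F\subseteq[n]$, and let $w$ be a positive integer. Suppose that $A_1,\dots,A_t\subseteq[n]\setminus F$ are pairwise disjoint $G_{(F)}$-invariant sets with at least $w$ elements each. Then, for every positive integer $s$,*
$$2^{-\ell/s}\,wt\le(\rho-1)|F|+\rho ws.\tag{4.5}$$

*Proof.* We may assume that $s\le t$, since otherwise the claim is trivial. Choose $A_j'\subseteq A_j$ of size $w$. Let $\mathbf a$ have the entries $M,2M,\dots,|F|M$ on $F$ and zeros elsewhere, where $M$ will be chosen large. Take $\alpha=1$, $\mathbf x=\mathbf a$, and let $\mathcal P$ consist of the points
$$\mathbf p_J=\mathbf a+\delta\sum_{j\in J}\mathbf e_{A_j'},\qquad J\subseteq[t],\ |J|=s.$$
On $\mathcal P$, the objective equals $v=|F|+ws+\delta^2ws/2$. Choose $\delta\in(0,1]$ so small that every integer not exceeding $\rho v$ is at most $\rho(|F|+ws)$.

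Let $V(\mathbf u)\le\rho v$ and $U=I_1(\mathbf u)$. Then $|U|\le\rho(|F|+ws)$ and $\|\mathbf u-\mathbf a\|\le\sqrt{2\rho v}$. For $M>\sqrt{2\rho v}$ this forces $F\subseteq U$. Hence the set $J^*=\{j:|U\cap A_j|\ge w\}$ satisfies
$$w|J^*|\le(\rho-1)|F|+\rho ws.$$

Let $S=\{\mathbf p_J:J\subseteq J^*\}$, and suppose that $\mathbf u\in Y_S$. Write $\mathbf u$ as a convex combination, with positive weights, of points $g\mathbf p_J$ with $J\not\subseteq J^*$. These points are nonnegative, so their supports lie in $U$. None of the permutations $g$ belongs to $G_{(F)}$, since that would imply $J\subseteq J^*$. Thus $\|g\mathbf a-\mathbf a\|\ge M$ for each of them, and
$$\langle\mathbf a,\mathbf a-g\mathbf p_J\rangle\ge\tfrac12M^2-\sqrt n\,\|\mathbf a\|.$$
Averaging gives $\frac12M^2\le(\sqrt n+\sqrt{2\rho v})\|\mathbf a\|$. As $\|\mathbf a\|$ is proportional to $M$, this fails for all sufficiently large $M$, independently of $\mathbf u$. Fix such an $M$. Then $\mathbf u\notin Y_S$.

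Finally,
$$\frac{|S|}{|\mathcal P|}\le\Big(\frac{|J^*|}t\Big)^s\le\Big(\frac{(\rho-1)|F|+\rho ws}{wt}\Big)^s,$$
and Lemma 4.1 yields (4.5). □

Let $t_w(F)$ denote the number of orbits of $G_{(F)}$ on $[n]$ that have at least $w$ elements.

**Corollary 4.5.** *With $K=4\rho$,*
$$w\,t_w(F)\le K(|F|+w\ell)\quad\text{for all }F\subseteq[n]\text{ and all integers }w\ge1.\tag{4.6}$$

*Proof.* Apply (4.5) to the orbits of size at least $w$ outside $F$, with $s=\lceil\ell\rceil\le2\ell$. The indices of $F$ contribute $|F|$ further orbits when $w=1$, and none otherwise. □

Condition (4.6) only counts orbits, yet it forces $G$ to contain the row permutations used by Algorithm 2. The proof is purely group-theoretic and is given in Appendix A.

**Theorem 4.6** (structure theorem). *For every $K\ge1$ there is a constant $C$ with the following property. Suppose that $G\le\Sigma_n$ satisfies (4.6) for some real $\ell\ge1$. Then there are a set $F$ with $|F|\le C\ell$ and at most $C\ell$ pairwise disjoint tables of $G$ in $[n]\setminus F$ such that*

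*(a) every table has width at most $C$, and at most $C\ell$ indices lie in no table;*

*(b) an element of $G_{(F)}$ that fixes an index in a row of a table maps that row onto itself.*

A second application of Lemma 4.4 lowers the width from $C$ to $\lfloor\rho\rfloor$.

**Theorem 4.7.** *Let $\rho\ge1$ and $d=\lfloor\rho\rfloor$. There is $c_\rho>0$ such that $Q_\rho(G)\ge2^{c_\rho k_d(G)}/(4(n+1))$ for every $G\le\Sigma_n$.*

*Proof.* By Corollary 4.5, Theorem 4.6 applies with $K=4\rho$. Let $R_1,\dots,R_t$ be all the rows of its tables that have more than $d$ indices. Form $F'$ by adding to $F$ one index from each of these rows. By part (b), the sets $R_j\setminus F'$ are $G_{(F')}$-invariant, and each has at least $d$ elements.

Since $\rho-1<d$, there is $\beta\ge1$, depending only on $\rho$, with $2^{-1/\beta}d>\rho-1$. Lemma 4.4, applied to $F'$ with $w=d$ and $s=\lceil\beta\ell\rceil$, gives
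$$2^{-1/\beta}dt\le(\rho-1)(C\ell+t)+2\rho d\beta\ell.$$
Hence $t\le C'\ell$, where $C'$ depends only on $\rho$.

Keep the tables of width at most $d$, and make every remaining index a table of its own. This shows that $k_d(G)\le(2C+CC')\ell$, and the result follows from (4.1). □

## 5. The Hierarchy of Symmetry Groups.

### 5.1. The Classification.

Let $\mathcal G$ be any family of permutation groups, and let $n$ denote the degree of $G\in\mathcal G$. Call a ratio $\rho\ge1$ *attainable* if $Q_\rho(G)\le n^{O(1)}$ on $\mathcal G$. The *threshold* of $\mathcal G$ is the infimum of its attainable ratios. Define
$$d(\mathcal G)=\min\{d\in\{1,2,\dots\}:\ k_d(G)=O(\log n)\text{ on }\mathcal G\},$$
where infima and minima of empty sets are $\infty$.

**Theorem 5.1** (classification). *In the oracle model of Definition 2.3, the following hold for every family $\mathcal G$ of permutation groups.*

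*(a) The ratio $1$ is attainable if and only if $D(G)\le n^{O(1)}$ on $\mathcal G$. The same criterion, applied to the underlying groups, holds for families of groups of signed permutations.*

*(b) Every ratio $\rho>d(\mathcal G)$ is attainable, and no ratio $\rho<d(\mathcal G)$ is attainable. In particular, the threshold is a positive integer or infinite.*

*Proof.* Part (a) follows from Theorems 3.3 and 4.3. If $\rho>d(\mathcal G)$, apply Theorem 3.4 with $d=d(\mathcal G)$. Conversely, if $\rho$ is attainable, then Theorem 4.7 gives $k_{\lfloor\rho\rfloor}(G)=O(\log n)$, so $d(\mathcal G)\le\rho$. □

**Example 5.2.** Table 1 shows that every level of the hierarchy occurs.

TABLE 1. *Attainability of exact computation, and thresholds, as $m\to\infty$.*

| Coordinates | Symmetries | Exact | Threshold |
|---|---|---|---|
| fixed number of sectors of size $m$ | permutations within sectors | yes | $1$ |
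| $\lceil\log m\rceil$ sectors of size $m$ | permutations within sectors | no | $1$ |
| $m\times d$ matrix, fixed $d\ge2$ | row permutations, with or without permutations inside rows | no | $d$ |
| $m\times m$ matrix | row permutations and permutations inside rows | no | $\infty$ |
| edges of the complete graph on $m$ vertices | vertex relabelings | no | $\infty$ |

For $k$ sectors of size $m\ge3$, we have $D(G)=(m+1)^k$ and $k_1(G)\le k$, which gives the first two lines. In the third line $k_d(G)=1$. For $\rho<d$, Lemma 4.4 with $F$ the first column, $w=d-1$, $t=m$, and $s=\lceil\beta\ell\rceil$ for a large constant $\beta$ gives $\ell=\Omega(m)$.

In the last two lines, (4.6) gives $\ell=\Omega(m)$ for every fixed $\rho$. For the matrix, take $F$ to be the first column and $w=m-1$. For the graph, take $F$ to be a Hamiltonian path and $w=1$.

**Remark 5.3.** Theorem 5.1 does not decide whether the threshold itself is attainable when $2\le d(\mathcal G)<\infty$. Also, part (b) does not extend to signed groups by passing to the underlying groups. Suppose that $B$ is invariant under all sign changes and $\mathbf u$ is a sparse prox vector. Let $T$ index the $\|\mathbf u\|_0$ components of $\mathbf x$ of largest magnitude. Setting $\mathbf u$ to zero outside $T$ preserves feasibility and at most doubles $\|\mathbf u-\mathbf x\|^2$. So $n+1$ queries always give ratio $2$ for such sets.

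### 5.2. Sets with Efficient Separation.

The polytopes of Lemma 4.1 need not have short descriptions. For groups with many exchange classes, exact computation remains hard when $B$ is explicitly described and has an efficient separation algorithm.

**Theorem 5.4.** *Given generators of a group $G\le\Sigma_n$ with $k$ exchange classes, and a graph with at most $k/2$ vertices, one can construct in polynomial time an instance of (1.1) and a set $F\subseteq[n]$ such that*

*(a) $B$ is nonempty, compact, convex and $G$-symmetric, and has a polynomial-time separation algorithm;*

*(b) every sparse prox vector has exactly $|F|+\tau$ nonzero components, where $\tau$ is the vertex cover number of the graph.*

*Hence, for fixed $\delta>0$, problem (1.1) over such sets is NP-hard along every polynomial-time constructible sequence of groups $G\le\Sigma_n$, one for each $n$, with at least $n^\delta$ exchange classes.*

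*Proof.* Membership in $G$, pointwise stabilizers, and elements with prescribed values on a set are computable in polynomial time [15]. Therefore so are the sets $F,A_1,\dots,A_t$ of Lemma 4.2. After adding isolated vertices, the graph has vertex set $[t]$.

Put $M=2(t+2)$, and let $\mathbf a$ have the entries $M,2M,\dots,|F|M$ on $F$ and zeros elsewhere. Let $\chi(\mathbf u)$ be the minimum of $1$ and the sums $\sum_{i\in A_j\cup A_l}u_i$ over all edges $\{j,l\}$. This function is concave, $G_{(F)}$-invariant, and nonnegative for $\mathbf u\ge\mathbf 0$. Set $\alpha=\|\mathbf a\|^2+t$, $\mathbf x=\alpha(n+1)\mathbf a$, and
$$B=\big\{\mathbf u\ge\mathbf 0:\ \|\mathbf u\|^2\le\alpha,\ \ \langle\mathbf a,g\mathbf u\rangle\le\|\mathbf a\|^2-1+\chi(g\mathbf u)\ \text{ for all }g\in G\big\}.$$

Let $\mathbf u\ge\mathbf 0$ and $\|\mathbf u\|^2\le\alpha$. The constraint of $g$ can fail only if $\langle\mathbf a,g\mathbf u\rangle>\|\mathbf a\|^2-1$. This inequality implies $\|g\mathbf u-\mathbf a\|^2<t+2$, so rounding $\mathbf u$ to the nearest multiples of $M$ gives $g^{-1}\mathbf a$. That vector determines the coset $G_{(F)}g$, whose elements all define the same constraint. Thus at most one constraint has to be found and checked, which gives polynomial-time separation.

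Choose one index from $A_j$ for each $j$ in a minimum vertex cover, and let $T$ be the set of these indices. The point $\mathbf p=\mathbf a+\mathbf e_T$ rounds to $\mathbf a$ and has $\chi(\mathbf p)=1$, so $\mathbf p\in B$. A sparse prox vector $\mathbf u$ therefore satisfies
$$0\ge V(\mathbf u)-V(\mathbf p)\ge\alpha\big(\|\mathbf u\|_0-|F|-\tau-\tfrac12\big)+\alpha(n+1)\big(\|\mathbf a\|^2-\langle\mathbf a,\mathbf u\rangle\big).$$
The last term is nonnegative on $B$. It follows that $\|\mathbf u\|_0\le|F|+\tau$ and $\langle\mathbf a,\mathbf u\rangle>\|\mathbf a\|^2-1$. The second inequality gives $F\subseteq I_1(\mathbf u)$ and $\chi(\mathbf u)>0$. So the vertices $j$ with $A_j\cap I_1(\mathbf u)\ne\emptyset$ form a vertex cover, and $\|\mathbf u\|_0\ge|F|+\tau$. □

## Appendix A. Proof of the Structure Theorem.

We first fix constants that depend only on $K$. Choose an integer $w\ge2$ so large that
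$$L=2K\sum_{j=1}^w\frac1j\quad\text{satisfies}\quad L^2\le w.$$
Then $2\le L<w$. Choose a prime $p\ge2w$. Finally, choose $m_0\ge\max\{7,2p-1\}$ such that $m/2>Lc_0\log^3m$ for all $m\ge m_0$, where $c_0$ is the constant of Theorem 2.5.

### A.1. Choice of the fixed set.

For $E\subseteq[n]$ define $\psi(E)=\sum_O\min\{|O|,w\}$, where $O$ ranges over the orbits of $G_{(E)}$. By (4.6),
$$\psi(E)=\sum_{j=1}^wt_j(E)\le\tfrac L2|E|+Kw\ell.$$
Choose $F$ to maximize $\psi(F)-L|F|$, and put $H=G_{(F)}$. The maximum is nonnegative, so $\frac L2|F|\le Kw\ell$. Hence
$$|F|\le Kw\ell,\qquad\psi(F)\le2Kw\ell.\tag{A.1}$$

For an orbit $O$ of $H$, let
$$\Delta_O(E)=\sum_{O'}\min\{|O'|,w\}-\min\{|O|,w\},$$
where $O'$ ranges over the orbits of $H_{(E)}$ in $O$. Each $\Delta_O(E)$ is nonnegative, and the choice of $F$ gives
$$\sum_O\Delta_O(E)=\psi(F\cup E)-\psi(F)\le L|E|.\tag{A.2}$$

Call an orbit of $H$ *long* if it has at least $2w$ elements, and let $\Omega$ be the union of the long orbits. Then $\Omega\cap F=\emptyset$. By (A.1), there are at most $2K\ell$ long orbits, and at most $4Kw\ell$ indices lie outside $\Omega$.

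### A.2. Construction of the rows.

For $i\in\Omega$, let $R(i)$ be the set of indices in $\Omega$ whose $H_i$-orbit has fewer than $w$ elements.

**Lemma A.1.** *For every $i\in\Omega$ we have $|R(i)|\le L$, and $O\setminus R(i)$ is a single $H_i$-orbit for every long orbit $O$. The sets $R(i)$ form an $H$-invariant partition of $\Omega$.*

*Proof.* Let $O$ be long. If $O$ contained no $H_i$-orbit of size at least $w$, or at least two, then $\Delta_O(\{i\})\ge w>L$, contrary to (A.2). So it contains exactly one, and $\Delta_O(\{i\})=|O\cap R(i)|$. Summing over $O$ gives $|R(i)|\le L$. Thus, for $i,j\in\Omega$,
$$|H_ij|\le L\ \text{ if }j\in R(i),\qquad|H_ij|\ge|Hj|-L>\tfrac12|Hj|\ge w\ \text{ otherwise}.\tag{A.3}$$

Clearly $i\in R(i)$ and $R(hi)=hR(i)$ for $h\in H$. Suppose that $j\in R(i)$. Counting the $H$-orbit of the pair $(i,j)$ in two ways gives
$$|H_ji|=\frac{|Hi|\,|H_ij|}{|Hj|}\le\frac{L}{2w}|Hi|<\tfrac12|Hi|,$$
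so $i\in R(j)$ by (A.3). Finally, $\bigcup_{j\in R(i)}R(j)$ is $H_i$-invariant and has at most $L^2\le w$ elements. By (A.3) it is contained in $R(i)$. Therefore "$j\in R(i)$" is an equivalence relation. □

Call the sets $R(i)$ *rows*. Let $\Theta_1,\dots,\Theta_r$ be the orbits of $H$ on the rows, and put $m_b=|\Theta_b|$. The union of the rows in $\Theta_b$ is a union of long orbits, so $r\le2K\ell$. Each of these long orbits meets every row of $\Theta_b$. Call $\Theta_b$ *tall* if $m_b\ge m_0$.

### A.3. The action on the rows.

**Lemma A.2.** *If $\Theta_b$ is tall, then the group induced by $H$ on $\Theta_b$ contains $\mathrm{Alt}(\Theta_b)$.*

*Proof.* Let $O$ be a long orbit meeting the rows of $\Theta_b$, and let $i\in O$. The group $H_i$ preserves $R(i)$ and is transitive on $O\setminus R(i)$. Hence $H$ is 2-transitive on $\Theta_b$.

If the claim fails, Theorem 2.5 gives a base of this action with at most $c_0\log^3m_b$ rows. Let $E$ contain one index from each of them. Then $H_{(E)}$ preserves every row of $\Theta_b$, so its orbits in $O$ have at most $L<w$ elements. Consequently,
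$$\Delta_O(E)=|O|-w\ge|O|/2\ge m_b/2>L|E|,$$
contrary to (A.2). □

Let $N_c$ be the kernel of the action of $H$ on $\Theta_c$.

**Lemma A.3.** *If $\Theta_b$ is tall, then the group induced on $\Theta_b$ by $N=H\cap\bigcap_{c\ne b}N_c$ contains $\mathrm{Alt}(\Theta_b)$.*

*Proof.* Let $c\ne b$, and suppose that $N_c\subseteq N_b$. Then $H/N_b$ is a quotient of $H/N_c$, so $m_c!\ge m_b!/2$ and hence $m_c\ge m_b$. Thus $\Theta_c$ is tall, and $H/N_c$ is alternating or symmetric by Lemma A.2. Its proper quotients have order at most two. It follows that $N_b=N_c$ and $m_b=m_c$.

By Lemma 2.4(b), the stabilizer of a row $R(i)\in\Theta_b$ is then also the stabilizer of a row $R'\in\Theta_c$. In particular, $H_i$ preserves $R'$. Since $|R'|<w$, this gives $R'\subseteq R(i)$, a contradiction.

So each $N_c$ with $c\ne b$ induces on $\Theta_b$ a nontrivial normal subgroup of $H/N_b$, which contains $\mathrm{Alt}(\Theta_b)$. If two normal subgroups of $H$ induce groups containing $\mathrm{Alt}(\Theta_b)$, then so does their intersection. Indeed, the intersection contains their mutual commutator subgroup, and $\mathrm{Alt}(\Theta_b)$ is its own commutator subgroup. Induction completes the proof. □

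### A.4. Construction of the tables.

The elements supplied by Lemma A.3 may still move indices inside other rows or outside $\Omega$. The last step removes these effects.

**Lemma A.4.** *If $\Theta_b$ is tall, then all its rows, with at most one exception, can be arranged into a table of $G$.*

*Proof.* Choose any $p$ rows of $\Theta_b$. Since $p$ is odd, Lemma A.3 gives $g_0\in N$ that permutes these rows cyclically and preserves all other rows. Every cycle of $g_0$ outside the chosen rows lies in a single row or in an orbit that is not long. Its length is therefore less than $p$. Hence $g=g_0^{(p-1)!}$ still permutes the chosen rows cyclically, and its support is exactly their union.

As $m_b\ge2p-1$, we can construct a second such element $h$ whose support shares exactly one row with that of $g$. By Lemma 2.4(c), their commutator has order three, permutes three rows cyclically, and fixes every index outside them. The action of $H$ on $\Theta_b$ is 3-transitive, so conjugation gives such an element for every ordered triple of distinct rows.

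Let $m$ be the largest odd integer not exceeding $m_b$, and choose rows $R_1,\dots,R_m$ of $\Theta_b$. For $1\le j\le(m-1)/2$, let $\gamma_j$ be an element as above for the triple $(R_1,R_{2j},R_{2j+1})$. Order $R_1$ arbitrarily, and transfer this order to $R_{2j}$ by $\gamma_j$ and to $R_{2j+1}$ by $\gamma_j^2$. In the resulting array, $\gamma_j$ is exactly the row permutation $(1,\ 2j,\ 2j+1)$. By Lemma 2.4(a), these elements generate all even row permutations. □

*Proof of Theorem 4.6.* Take the set $F$ of Section A.1, and the tables given by Lemma A.4 for the tall $\Theta_b$. There are at most $2K\ell$ tables, each has width at most $L$, and $|F|\le Kw\ell$.

An index in no table lies outside $\Omega$, in a row of some $\Theta_b$ that is not tall, or in an omitted row of a tall one. There are at most $4Kw\ell+2KLm_0\ell$ such indices. This proves (a), with $C$ depending only on $K$. Part (b) holds because the rows belong to an $H$-invariant partition of $\Omega$. □
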